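# A Spectral Radius Barrier to Overfitting in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a small spectral radius of the minibatch Hessian forces generalization in homogeneous leaky ReLU networks of any depth $L\ge3$ and any width. No bound on the weights is assumed. The only exceptions are networks that, on almost every training sample, either output nearly zero or fit the label almost exactly. With noisy labels, a barrier separates these exceptions from the other networks. The global minimizers of the regularized objective can memorize, but a small-step descent from a nontrivial network of moderate norm never reaches them, however long it runs. We determine the exact exponent of the resulting rate, and we obtain guarantees under distribution shift and for agreement between saliency maps. The proofs use the residual term of the Hessian. The generalization bound is false for the Gauss–Newton matrix and for the full-batch Hessian.

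## 1 Introduction

Many training methods are designed on the premise that flat solutions generalize. Sandler, Klabjan and Luo [2021] apply this premise directly, by penalizing the spectral radius of the Hessian on each minibatch. They report that the resulting models are more accurate on shifted and distorted data, and that flat models agree with one another in their explanations. Their theory concerns convergence to critical points, and the statements about generalization are empirical.

Proving such statements for deep networks meets a basic obstacle. At a minimum with zero loss, the Hessian records only first derivatives of the network at the training inputs. A deep network can keep those derivatives bounded and behave arbitrarily elsewhere. To our knowledge, every existing width-independent guarantee derived from flatness alone is for a linear network or a network with one hidden layer.

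To get around this obstacle, we study the networks that training passes through before the loss reaches zero. Their Hessian has a second term, the residual times the second derivative of the network. We show that this term bounds the product of the spectral norms of the weight matrices. A network that has partly memorized noisy labels needs a large product and still has residuals, so it is sharp. Controlling the spectral radius throughout training therefore blocks the route to memorization.

We prove the following.

- The spectral radius of the minibatch Hessian controls the product of the layers' spectral norms (Lemmas 3.1, 3.2 and 4.1).
- Flat deep networks generalize, tolerate distribution shift and share saliency maps, uniformly over all widths (Theorem 4.1).
- A barrier separates these networks from flat memorizing networks (Theorem 4.2).
- The exponents for excess risk and for saliency maps are optimal. The residual term, the minibatches and the leak in the activation are each necessary (Propositions 5.1 and 5.2).

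Section 2 discusses earlier work. Section 3 defines the objective and relates it to the weights. Section 4 states the main theorems, and Section 5 gives matching examples. Complete proofs are in the appendices.

## 2 Related Work

Keskar et al. [2017] connected sharp minima with poor test accuracy. Dinh et al. [2017] showed that sharp minima can generalize. Wen, Li and Ma [2023] showed that the flattest interpolating networks can memorize, and observed that sharpness-minimizing algorithms sometimes generalize nonetheless. Theorem 4.2 proves one mechanism by which these two facts can coexist. Foret et al. [2021] observed that sharpness measured on small batches predicts generalization better than full-batch sharpness.

Positive results are known for shallow and linear models. Ding et al. [2022] and Gatmiry et al. [2023] treated matrix factorization. Mulayoff et al. [2021], Wu and Su [2023] and Vardhan et al. [2026] treated networks with one hidden layer. The closest results to ours are those of Qiao et al. [2024] and Liang et al. [2025], who proved nonparametric rates for flat one-hidden-layer networks with noisy labels. These works draw their control from the Gauss–Newton term. Proposition 5.2 shows that in our setting this term is insufficient from two hidden layers on.

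For deep networks, Ma and Ying [2021] bounded input gradients at the training points by flatness and the first-layer norm. Their generalization bound also assumes regularity around those points. Wei and Ma [2019] gave bounds involving both interlayer Jacobians and weight norms. Singh et al. [2021] described the block structure of the residual term, which we use. Dauphin et al. [2024] showed experimentally that this term affects sharpness penalties. Mehrpanah et al. [2026] related parameter curvature to the robustness of attributions.

Yoshida and Miyato [2017] penalized the spectral norms of the weights. Sandler et al. contrast their method with that one, and Section 3 shows that the two are closely linked. Spectral norms alone do not give bounds independent of both width and input dimension [Golowich et al., 2018; Vardi et al., 2022]. We find the width-independent exponent in each fixed dimension. Our upper bound uses a theorem of Bourdaud and Meyer [1991]. Our lower bound uses sign matrices in the spirit of Vardi et al.

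## 3 Algorithm

| Variable | Definition |
|---|---|
| $w=(W_1,\dots,W_L)$ | weight matrices |
| $F_w(x)$ | network output |
| $f(w)$ | training loss |
| $H_i,\ H_S$ | Hessian of the loss on sample $i$, on batch $S$ |
| $\rho_B(w)$ | mean spectral radius over batches of size $B$ |
| $\Pi(w)$ | product of the spectral norms of the $W_l$ |
| $\mu,\ K$ | penalty strength and threshold |

*Table 1: Main variables.*

### 3.1 The Regularized Objective

Let $L\ge3$ and $\sigma(t)=\max\{t,\alpha t\}$, with $0<\alpha<1$. The network is
$$\phi_0=x,\qquad z_l=W_l\phi_{l-1},\qquad \phi_l=\sigma(z_l),\qquad F_w(x)=z_L\in\mathbb R .$$
The hidden widths are arbitrary. There are no separate bias parameters, but $x$ may have a constant coordinate, which the network can pass to later layers.

Write $\phi_l=D_lz_l$, where $D_l$ is diagonal with entries in $\{\alpha,1\}$. Derivatives in $w$ are taken with the $D_l$ held fixed, as in automatic differentiation. They are the ordinary derivatives whenever no hidden pre-activation is zero.

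The training loss is $f(w)=\frac1n\sum_i\ell(F_w(x_i),y_i)$. Let $\ell_i'$ and $\ell_i''$ be the derivatives of $\ell$ in its first argument at sample $i$. Then
$$H_i=\ell_i''\,\nabla_wF_w(x_i)\nabla_wF_w(x_i)^T+\ell_i'\,\nabla_w^2F_w(x_i). \tag{1}$$
These two summands are the Gauss–Newton term and the residual term.

For a uniformly random set $S$ of $B$ samples, put $H_S=\frac1B\sum_{i\in S}H_i$ and $\rho_B(w)=\mathbb E_S\,\rho(H_S)$. The algorithm of Sandler et al. evaluates its penalty on the current batch, so the corresponding objective is
$$g(w)=f(w)+\mu\,\mathbb E_S\max\{0,\rho(H_S)-K\}. \tag{2}$$

### 3.2 What the Regularization Term Controls

The next three lemmas hold for any data and any twice differentiable loss. They are proved in Appendix A.

**Lemma 3.1.** *For every sample $i$,*
$$|\ell_i'|^L\,|F_w(x_i)|^{L-3}\,\|x_i\|^2\,\|W_1x_i\|\prod_{l=2}^L\|W_l\|\ \le\ \big(2\alpha^{-3}\rho(H_i)\big)^L .$$

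The block of $\nabla_w^2F$ that couples layers $l-1$ and $l+1$ contains $W_l$ as a factor. We multiply the norms of these blocks and use homogeneity to remove the unwanted factors.

**Lemma 3.2.** *If $B\le n/2$, then $\frac1n\sum_i\rho(H_i)\le4B\rho_B(w)$. If $\ell$ is convex, then also $\rho(H_S)\le(L-1)\lambda_{\max}(H_S)$.*

By the second statement, our results also hold with the largest eigenvalue in place of the spectral radius. Lemma 3.1 has the following converse.

**Lemma 3.3.** *If $\Pi=\Pi(w)>0$, the layers can be rescaled without changing $F_w$ so that, for every $i$,*
$$\rho(H_i)\le L\big(|\ell_i''|\,\Pi^{2-2/L}\|x_i\|^2+|\ell_i'|\,\Pi^{1-2/L}\|x_i\|\big).$$

## 4 Generalization Analysis

This section states the results with short outlines. The proofs are in Appendix B. The training samples are independent copies of $(x,y)$, and we assume the following.

**A1.** $x=X(u)$, where $X:\mathbb R^d\to\mathbb R^D$ is $C^2$ and $u$ has a density on $[0,1]^d$ that is bounded above and away from zero.

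**A2.** For some $C_0$ and $\theta\in(0,1]$, we have $\mathbb P(|\langle e,x\rangle|\le t)\le C_0t^\theta$ for all unit vectors $e$ and all $t>0$.

**A3.** $|y|\le1$ and $\operatorname{Var}(y\mid u)\ge v>0$.

**A4.** The loss is $\frac12(t-y)^2$, or it is $\log(1+e^{-yt})$ with $y\in\{\pm1\}$. The batch size satisfies $B\le n/2$.

Thus $d$ is the intrinsic dimension of the data. The basic example is $X(u)=(u,1)$, for which $\theta=1$.

Constants $C,c>0$ may depend on $\alpha$, $L$, the data distribution and the fixed parameters of a statement. They never depend on $n$, $B$, the widths or $w$. "With high probability" refers to a single event, common to all widths and weights, whose probability tends to one as $n\to\infty$.

Lemma 3.1 is informative at samples where neither the output nor the residual vanishes. We measure this by
$$\gamma(w)=\frac1n\sum_{i=1}^n\min\{1,\ |F_w(x_i)|,\ |\ell_i'|\}.$$
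Set
$$q=1+\frac1\theta,\qquad a=\frac1{2L(q+1)(d+4)},\qquad \Gamma(w)=\Big(1+\frac{B\rho_B(w)}{\gamma(w)^q}\Big)^L .$$
The quantity $\Gamma$ depends on the network only through its training outputs and its minibatch spectral radius.

**Lemma 4.1.** *With high probability, every $w$ with $\gamma(w)\ge n^{-a}$ satisfies $\Pi(w)\le C\,\Gamma(w)$.*

We average Lemma 3.1 over the samples that are not nearly orthogonal to the leading right singular vector of $W_1$.

Write $G_w=F_w\circ X$. A bound on $\Pi$ makes $G_w$ Lipschitz. It also gives almost half a derivative more, at every depth and width.

**Lemma 4.2.** *Let $1<s<3/2$. Every $w$ satisfies $\|G_w\|_{H^s((0,1)^d)}\le C\,\Pi(w)$. Moreover, if $[0,1]^d$ is divided into cubes $I$ of side $h$, there are affine functions $A_I$ with*
$$h^d\sum_I\sup_I|G_w-A_I|^2\le C\,\Pi(w)^2h^{2s}.$$

The first statement holds because both weight matrices and activations act boundedly on vector-valued Sobolev spaces. The second is proved layer by layer. Its suprema let us control values at the training points.

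Let $\|\cdot\|_P$ be the $L^2$ norm under the law of $u$. Define
$$G_*(u)=\mathbb E[y\mid u],\qquad f_*=\frac1{2n}\sum_i(y_i-G_*(u_i))^2,\qquad \beta=\frac3{\max\{d+3,\,2d\}} .$$

**Theorem 4.1.** *Assume A1–A4 and fix $\varepsilon\in(0,1/3)$. With high probability, the following hold for all networks $w,w'$, of any widths, with $\gamma(w),\gamma(w')\ge n^{-a}$.*

1. *(Generalization.)* $\ |\mathbb E\,\ell(F_w(x),y)-f(w)|\le C\,\Gamma(w)^2\,n^{-1/(d+4)}$.

2. *(Excess risk.) For the square loss,*
$$\|G_w-G_*\|_P^2\le64\,\big(f(w)-f_*\big)+C\,\Gamma(w)^2\,n^{-\beta+\varepsilon}.$$

3. *(Distribution shift.) If $G_*$ is Lipschitz, then for all $u\in[0,1]^d$ and $x'\in\mathbb R^D$,*
$$|F_w(x')-G_*(u)|\le C\,\Gamma(w)\Big(\|G_w-G_*\|_P^{2/(d+2)}+\|x'-X(u)\|\Big).$$

4. *(Saliency maps.)*
$$\|\nabla G_w-\nabla G_{w'}\|_P\le C\big(\Gamma(w)+\Gamma(w')\big)\,\|G_w-G_{w'}\|_P^{1/3-\varepsilon}.$$

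When $\Gamma$ is bounded, part 2 says that the training loss cannot fall appreciably below the noise level $f_*$. It also says that a network reaching this level has learned $G_*$. Part 3 holds at every point, so it covers any reweighting of the inputs together with any small distortion of them. Part 4 says that flat networks with similar predictions have similar gradients along the data.

The regularizer controls $\rho_B$ but not $\gamma$, so training might escape Theorem 4.1 by sending $\gamma$ to zero. The next theorem shows that it cannot do so gradually. Here $f(0)$ is the loss of the zero predictor.

**Theorem 4.2.** *Assume A1–A4. Fix $\mu,\Delta>0$ and $K\ge0$, and suppose $B(K+1/\mu)\le n^a$. Let $\mathcal S=\{w: g(w)\le f(0)-\Delta\}$. With high probability:*

1. *Every $w\in\mathcal S$ has either $\gamma(w)<n^{-a}$ or $\gamma(w)\ge v\Delta/16$.*

2. *Let $w_1,w_2,\ldots$ be any sequence in $\mathcal S$ with $\Pi(w_1)\le n^a$ and*
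$$\frac1n\sum_i|F_{w_{k+1}}(x_i)-F_{w_k}(x_i)|\le\frac{v\Delta}{32}\quad\text{for all }k.$$
*Then Theorem 4.1 applies to every $w_k$, with $\Gamma(w_k)\le CB^L$.*

If $\gamma$ is not extremely small, Lemma 4.1 makes the network too regular to fit the noise. Its residuals then force $\gamma$ to be of constant size. Small steps cannot cross the resulting gap.

Part 2 covers every small-step descent method for (2) that starts in $\mathcal S$ with moderate weights. The number of iterations is unrestricted, and the permitted step does not shrink with $n$ or the width.

## 5 Examples

### 5.1 Setup

We use the square loss, $X(u)=(u,1)$ and uniform $u$. The label $y\in\{\pm1\}$ is independent of $u$ and has mean $1/2$. Thus $G_*=1/2$, and $f_*\to3/8$ in probability. The networks are constructed in Appendix C.

### 5.2 Optimality of the Exponents

**Proposition 5.1.** *Let $L\ge4$. With high probability, the networks with $\max_i\rho(H_i)\le C$ and $\gamma\ge1/4$ include:*

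1. *a network with $f(w)\le f_*-c\,n^{-\beta}$;*
2. *pairs with $\|G_w-G_{w'}\|_P$ positive and arbitrarily small, and $\|\nabla G_w-\nabla G_{w'}\|_P\ge c\,\|G_w-G_{w'}\|_P^{1/3}$.*

Hence, for $L\ge4$, neither $\beta$ nor $1/3$ can be increased in Theorem 4.1.

### 5.3 Residual Term, Batch Size and Activation

**Proposition 5.2.** *Let $L\ge3$. With high probability, there are networks with the following properties.*

1. *$f(w)=0$, $\max_i\rho(H_i)\le C$ and $\|G_w-G_*\|_P\ge1$.*
2. *$f(w)=1/8$, $\gamma(w)=1/2$ and $\max_i\|\nabla_wF_w(x_i)\|\le C$.*
3. *$f(w)\le1/5$, $\gamma(w)\ge1/5$ and $\rho(\frac1n\sum_iH_i)\le C$.*
4. *With the ReLU activation ($\alpha=0$): $f(w)=1/8$, $\gamma(w)=1/2$ and $\max_i\rho(H_i)\le C$.*

Part 1 shows that the far side of the barrier is occupied. For $K\ge C$ and sufficient width, every global minimizer of (2) interpolates the noise.

The networks in parts 2–4 have training loss well below $f_*$. So Theorem 4.1 fails if $B\rho_B$ is replaced by the trace or any eigenvalue of the Gauss–Newton matrix. It also fails for the full-batch spectral radius, and for the ReLU activation.

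## 6 Conclusion

We proved that spectral radius regularization prevents overfitting in deep leaky ReLU networks of any width. The guarantee comes from flatness along the training path. It relies on two features of the method of Sandler et al.: it uses the whole Hessian, and it evaluates that Hessian on minibatches.

The results have limits. They concern fully connected homogeneous networks with scalar output, and Proposition 5.2 excludes plain ReLU, which Sandler et al. use in their experiments. The rates deteriorate with the intrinsic dimension, as Proposition 5.1 shows they must. We have not optimized the exponent $a$ or the dependence on $B$ and $L$. Finally, we do not prove that a particular stochastic optimizer stays in $\mathcal S$ or reaches the noise level.

# Appendices

## A Hessian Block Derivation

Fix an input $x$ and write $F=F_w(x)$. The backward pass is $\delta_L=1$ and $\delta_l=D_lW_{l+1}^T\delta_{l+1}$. For every $l$,
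$$F=\langle\delta_l,z_l\rangle,\qquad \nabla_{W_l}F=\delta_l\phi_{l-1}^T.$$

Since $F$ is linear in each $W_l$, the diagonal blocks of $\nabla_w^2F$ vanish. For $j<k$, the mixed derivative in a direction $U$ for $W_j$ and a direction $V$ for $W_k$ is
$$\delta_k^TV\,J_{jk}\,U\phi_{j-1},\qquad J_{jk}=D_{k-1}W_{k-1}\cdots W_{j+1}D_j,$$
where $J_{j,j+1}=D_j$. Maximizing over $U,V$ of unit Frobenius norm shows that the $(j,k)$ block has operator norm
$$N_{jk}=\|\delta_k\|\,\|J_{jk}\|\,\|\phi_{j-1}\|. \tag{3}$$

**Proof of Lemma 3.1.** Take $x=x_i$. The diagonal blocks of (1) give $|\ell_i''|\,\|\nabla_{W_l}F\|_F^2\le\rho(H_i)$ for each $l$. Hence every block of the Gauss–Newton term has norm at most $\rho(H_i)$. Subtracting that block from the corresponding block of $H_i$ gives
$$|\ell_i'|N_{jk}\le2\rho(H_i).$$

Since $\|D_l^{-1}\|\le1/\alpha$, equation (3) gives
$$N_{12}\ge\alpha\|\delta_2\|\|x\|,\qquad N_{L-1,L}\ge\alpha\|\phi_{L-2}\|,$$
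$$N_{l-1,l+1}\ge\alpha^2\|\delta_{l+1}\|\,\|W_l\|\,\|\phi_{l-2}\|\qquad(2\le l\le L-1).$$
The product of these $L$ lower bounds is
$$\alpha^{2L-2}\,\|x\|^2\,\|\phi_1\|\,\|\delta_{L-1}\|\prod_{l=2}^{L-1}\|W_l\|\prod_{l=2}^{L-2}\|\delta_l\|\|\phi_l\|.$$

We have $\|\phi_1\|\ge\alpha\|W_1x\|$ and $\|\delta_{L-1}\|\ge\alpha\|W_L\|$. Also $\|\delta_l\|\|\phi_l\|\ge\alpha\|\delta_l\|\|z_l\|\ge\alpha|F|$. So the product is at least
$$\alpha^{3L-3}|F|^{L-3}\|x\|^2\|W_1x\|\prod_{l=2}^L\|W_l\|.$$
Multiplying by $|\ell_i'|^L$ proves the lemma. ∎

**Proof of Lemma 3.2.** Let $H=\frac1n\sum_iH_i=\mathbb E_SH_S$. The spectral radius is a norm on symmetric matrices, so $\rho(H)\le\rho_B$. Moreover,
$$\mathbb E[H_S\mid i\in S]=\frac{n-B}{B(n-1)}H_i+\frac{n(B-1)}{B(n-1)}H.$$
The first coefficient is at least $1/(2B)$ and the second is at most one. Hence
$$\frac{\rho(H_i)}{2B}\le\mathbb E[\rho(H_S)\mid i\in S]+\rho_B.$$
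The right side averages over $i$ to $2\rho_B$.

For the second statement, let $N$ be the residual part of $H_S$. Convexity gives $H_S\succeq N$. The diagonal blocks of $N$ vanish, so each off-diagonal block has norm at most $\lambda_{\max}(N)\le\lambda_{\max}(H_S)$. Thus $-\lambda_{\min}(H_S)\le\|N\|\le(L-1)\lambda_{\max}(H_S)$. ∎

**Proof of Lemma 3.3.** Rescale every layer to norm $\Pi^{1/L}$. By homogeneity, $F_w$ is unchanged. Now $\|\nabla_{W_l}F\|_F\le\Pi^{1-1/L}\|x\|$ and $N_{jk}\le\Pi^{1-2/L}\|x\|$. Substitute these bounds in (1). ∎

## B Generalization Analysis Proofs

Let $\omega_n$ be the supremum, over 1-Lipschitz functions of $(u,y)\in[0,1]^d\times[-1,1]$, of the difference between the empirical and population means. Dividing this box into cubes of side $h$ and comparing cube frequencies gives
$$\mathbb E\,\omega_n\le Ch+C(nh^{d+1})^{-1/2}.$$
Take $h\asymp n^{-1/(d+3)}$. By Markov's inequality, with high probability,
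$$\omega_n\le n^{-1/(d+4)}. \tag{4}$$
We work on this event. On $[0,1]^d$, both $|G_w|$ and the Lipschitz constant of $G_w$ are at most $C\Pi(w)$.

### B.1 Weights

**Proof of Lemma 4.1.** Let $e$ be a leading right singular vector of $W_1$. Then $\|x\|^2\|W_1x\|\ge\|W_1\|\,|\langle e,x\rangle|^3$. Define $\tau$ by $C_0(2\tau)^\theta=\gamma/4$.

Apply (4) to a $C/\tau$-Lipschitz function with values in $[0,1]$ that equals one when $|\langle e,X(u)\rangle|\le\tau$ and zero when $|\langle e,X(u)\rangle|\ge2\tau$. By A2, the fraction of samples with $|\langle e,x_i\rangle|\le\tau$ is at most $\gamma/4+C\omega_n/\tau$. This is at most $\gamma/2$ for large $n$, because $\gamma\tau=c\gamma^q\ge cn^{-aq}$ and $aq<1/(d+4)$.

Set $t_i=0$ for those samples and $t_i=\min\{1,|F_w(x_i)|,|\ell_i'|\}$ for the others. The mean of the $t_i$ is at least $\gamma/2$. Lemma 3.1 gives
$$t_i^{2-3/L}\,\tau^{3/L}\,\Pi^{1/L}\le2\alpha^{-3}\rho(H_i).$$
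Since $2-3/L\ge1$, Jensen's inequality and Lemma 3.2 give
$$(\gamma/2)^{2-3/L}\,\tau^{3/L}\,\Pi^{1/L}\le8\alpha^{-3}B\rho_B .$$
The total exponent of $\gamma$ on the left is $2+\frac3L(\frac1\theta-1)\le q$. Since $\gamma\le1$, the lemma follows. ∎

### B.2 Smoothness

We use the following case of the theorem of Bourdaud and Meyer [1991]. For $0<s<3/2$ there is a constant $C(s,d)$ such that every real $p\in H^s(\mathbb R^d)$ satisfies
$$\big\||p|\big\|_{H^s}\le C(s,d)\,\|p\|_{H^s}.$$

**Proof of Lemma 4.2.** Regard $z_l$ and $\phi_l$ as functions of $u\in\mathbb R^d$, and put $\Pi_l=\prod_{j\le l}\|W_j\|$. The squared $H^s$ norm of a vector-valued function is the sum over its coordinates.

*Step 1: Sobolev bound.* By the Fourier definition of the norm, a matrix $W$ increases it by a factor of at most $\|W\|$. Since $\sigma(t)=\frac{1+\alpha}2t+\frac{1-\alpha}2|t|$, the activation increases it by at most a constant factor, independent of the width.

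Choose a smooth, compactly supported $\chi\ge0$ that equals one on $[-1,2]^d$. Then $\chi X\in H^s$, $\chi z_l=W_l(\chi\phi_{l-1})$ and $\chi\phi_l=\sigma(\chi z_l)$. By induction,
$$\|\chi z_l\|_{H^s}+\|\chi\phi_l\|_{H^s}\le C\Pi_l .$$
This proves the first statement.

*Step 2: mean-square approximation.* Let $I^*$ be the cube concentric with $I$ of side $3h$. Let $P_I$ be the orthogonal projection onto affine maps in $L^2(I^*)$. Define
$$E_I(p)^2=\frac1{|I^*|}\int_{I^*}\|p-P_Ip\|^2,\qquad M_I(p)=\sup_I\|p-P_Ip\|.$$
Let $\overline{\nabla p}$ be the mean of $\nabla p$ on $I^*$. The Poincaré inequality gives
$$h^dE_I(p)^2\le Ch^2\int_{I^*}\|\nabla p-\overline{\nabla p}\|_F^2\le Ch^{2s}\iint_{I^*\times I^*}\frac{\|\nabla p(u)-\nabla p(u')\|_F^2}{\|u-u'\|^{d+2s-2}} .$$
The cubes $I^*$ have bounded overlap, so the double integrals sum to at most $C\|\chi p\|_{H^s}^2$. Therefore
$$h^d\sum_I\big(E_I(z_l)^2+E_I(\phi_l)^2\big)\le C\Pi_l^2h^{2s}. \tag{5}$$

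*Step 3: activation of an affine map.* We claim that $M_I(\sigma(A))\le CE_I(\sigma(A))$ for every affine map $A$. By summing squares over coordinates, it suffices to treat scalar $A$.

If $A$ is constant or has no zero in the closed cube $I$, then $\sigma(A)-P_I\sigma(A)$ is affine on $I$. The claim follows from the equivalence of norms on affine functions.

Otherwise, rescale so that $I=[0,1]^d$ and $\|\nabla A\|=1$. Such functions $A$ form a compact family. On this family $E_I(\sigma(A))$ is continuous and positive, because $\sigma(A)$ has a kink inside $I^*$. Since $M_I(\sigma(A))$ is bounded on the family, the claim follows.

*Step 4: induction over layers.* Put $A=P_Iz_l$ and $r=\phi_l-\sigma(A)$. Then $\|r\|\le\|z_l-A\|$ pointwise. It follows that $E_I(r)\le E_I(z_l)$ and $\sup_I\|P_Ir\|\le CE_I(z_l)$. Step 3 now gives
$$M_I(\phi_l)\le M_I(\sigma(A))+M_I(r)\le C\big(E_I(\phi_l)+E_I(z_l)\big)+M_I(z_l).$$
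We also have $M_I(z_l)\le\|W_l\|M_I(\phi_{l-1})$, and $M_I(\phi_0)\le Ch^2$ because $X$ is $C^2$.

Take $\ell^2$ norms over $I$, use (5), and induct on $l$. This gives $h^d\sum_IM_I(z_L)^2\le C\Pi^2h^{2s}$. Take $A_I=P_Iz_L$. ∎

### B.3 Generalization

**Proof of Theorem 4.1.** By Lemma 4.1, it suffices to prove each part with $1+\Pi$ in place of $\Gamma$. Write $G=G_w$.

*Part 1.* The loss is a $C(1+\Pi)^2$-Lipschitz function of $(u,y)$. Apply (4).

*Part 2.* Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm, and put $\xi_i=y_i-G_*(u_i)$. Let $V_k$ be the space of functions that are affine on each dyadic cube of side $2^{-k}$.

Fix $\eta=\min\{\varepsilon/3,1/(d+3)\}$. Let $k_0$ and $k_1$ be the largest integers with $2^{k_0}\le n^{1/(d+3)}$ and $2^{k_1d}\le n^{1-\eta}$, so that $k_0\le k_1$. Put $t=n^{-3/(2d+6)}$. Both $2^{-3k_0/2}$ and $(2^{k_0d}/n)^{1/2}$ are of order $t$, and $t^2\le n^{-\beta}$.

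The following three events hold with high probability. None of them involves the network.

**(E1)** $\frac12\|A\|_P^2\le\|A\|_n^2\le2\|A\|_P^2$ for all $A\in V_{k_1}$.

On a cube of side $h=2^{-k_1}$ with corner $u_I$, use the basis consisting of $1$ and the coordinates of $(u-u_I)/h$. The population Gram matrix has eigenvalues of order $h^d$. By Bernstein's inequality, each empirical entry is within $ch^d$ of its mean, except with probability $2\exp(-c'nh^d)$. Since $nh^d\ge n^\eta$, a union bound over the cubes proves (E1).

**(E2)** $|\langle\xi,A\rangle_n|\le n^\eta(2^{kd}/n)^{1/2}\|A\|_n$ for all $k\le k_1$ and $A\in V_k+\mathbb RG_*$.

Given the inputs, the projection of $\xi$ onto this space has expected squared empirical norm at most $C2^{kd}/n$. Markov's inequality and a union bound over $O(\log n)$ values of $k$ prove (E2).

**(E3)** $\|A-G_*\|_P^2\le4\|A-G_*\|_n^2+Cn^{2\eta}t^2$ for all $A\in V_{k_0}$.

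Write $G_*=\bar A+r$, where $\bar A$ is the $L^2(P)$ projection onto $V_{k_0}$. The projection acts cube by cube, so $|r|\le C$. Let
$$\zeta=\sup\{\langle A,r\rangle_n:A\in V_{k_0},\ \|A\|_P\le1\}.$$
Expansion in an orthonormal basis gives $\mathbb E\zeta^2\le Ct^2$. Also $\operatorname{Var}(\|r\|_n^2)\le C\|r\|_P^2/n$. So, with high probability, $\zeta\le n^\eta t$ and $\|r\|_n^2\ge\frac12\|r\|_P^2-n^{2\eta-1}$. Together with (E1), these give
$$\|A-G_*\|_n^2\ge\tfrac12\|A-\bar A\|_P^2-2\zeta\|A-\bar A\|_P+\|r\|_n^2\ge\tfrac14\|A-G_*\|_P^2-5n^{2\eta}t^2,$$
which proves (E3).

Now apply Lemma 4.2 with $s=3/2-\eta$. It gives $A_k\in V_k$ such that $|G-A_k|$ is bounded by a piecewise constant function in $V_k$ whose norm is at most $C\Pi2^{-ks}$. Applying (E1) to that function gives
$$\|G-A_k\|_P+\|G-A_k\|_n\le C\Pi\,n^\eta2^{-3k/2}\qquad(k\le k_1). \tag{6}$$

Decompose
$$G-G_*=(A_{k_0}-G_*)+\sum_{k=k_0+1}^{k_1}(A_k-A_{k-1})+(G-A_{k_1}).$$
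By (E2), (6) and $\|\xi\|_n\le2$,
$$\begin{aligned}\langle\xi,G-G_*\rangle_n\le{}& n^\eta t\big(\|G-G_*\|_n+C\Pi n^\eta t\big)\\&+C\Pi n^{2\eta}\sum_{k=k_0+1}^{k_1}n^{-1/2}2^{k(d-3)/2}+C\Pi n^\eta2^{-3k_1/2}.\end{aligned}$$
Each summand is at most $Ct^2$ if $d\le3$, and at most $n^{-3/(2d)}$ if $d>3$. Also $2^{-3k_1/2}\le Cn^{3\eta/2-3/(2d)}$. Hence
$$\langle\xi,G-G_*\rangle_n\le\tfrac14\|G-G_*\|_n^2+C(1+\Pi)n^{3\eta-\beta}.$$

Since $f(w)-f_*=\frac12\|G-G_*\|_n^2-\langle\xi,G-G_*\rangle_n$, we obtain
$$\|G-G_*\|_n^2\le4(f(w)-f_*)+C(1+\Pi)n^{3\eta-\beta}.$$
Finally, (E3) and (6) at $k_0$ give
$$\|G-G_*\|_P^2\le16\|G-G_*\|_n^2+C(1+\Pi)^2n^{2\eta}t^2 .$$
The last two inequalities prove part 2.

*Part 3.* The function $p=G-G_*$ has supremum and Lipschitz constant at most $M=C(1+\Pi)$. So $|p|\ge\|p\|_\infty/2$ on a subset of the cube of volume at least $c(\|p\|_\infty/M)^d$. It follows that
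$$\|p\|_\infty\le CM^{d/(d+2)}\|p\|_P^{2/(d+2)}.$$
Combine this with $|F_w(x')-G(u)|\le\Pi\|x'-X(u)\|$.

*Part 4.* Choose $s\in(1,3/2)$ with $1-1/s=1/3-\varepsilon$. On the cube, the Sobolev interpolation inequality states that
$$\|\nabla p\|_{L^2}\le C\|p\|_{H^s}^{1/s}\|p\|_{L^2}^{1-1/s}.$$
Apply it to $p=G_w-G_{w'}$ and use Lemma 4.2. ∎

### B.4 The Barrier

**Proof of Theorem 4.2.** For either loss and every $t\in\mathbb R$,
$$\mathbb E\big[\min\{1,|\ell'(t,y)|\}\mid u\big]\ge v/8. \tag{7}$$
For the square loss, let $t'$ be the point of $[-1,1]$ nearest to $t$. Then $\min\{1,|t-y|\}\ge(t'-y)^2/4$, whose conditional mean is at least $v/4$. For the logistic loss, each label has conditional probability at least $v/4$, and $|\ell'|\ge1/2$ when $yt\le0$.

Put $m(w)=\frac1n\sum_i\min\{1,|F_w(x_i)|\}$. We pass from $\gamma$ to its population version by (4). We then use $\min\{1,b,b'\}\ge\min\{1,b\}\min\{1,b'\}$ and (7), and return to the sample by (4). This gives, for every $w$,
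$$\gamma(w)\ge\frac v8\,m(w)-C(1+\Pi(w))\,n^{-1/(d+4)}. \tag{8}$$

Let $w\in\mathcal S$. Both losses satisfy $\ell(0,y)-\ell(t,y)\le\min\{1,|t|\}$, so $m(w)\ge\Delta$. Also $\mu(\rho_B-K)\le g(w)\le1$, so $\rho_B\le K+1/\mu$ and $B\rho_B\le n^a$.

If $\gamma(w)\ge n^{-a}$, Lemma 4.1 gives
$$\Pi(w)\le Cn^{aL(q+1)}=Cn^{1/(2d+8)}.$$
The error term in (8) then tends to zero uniformly, so $\gamma(w)\ge v\Delta/16$ for large $n$. This proves part 1.

For part 2, (8) and $\Pi(w_1)\le n^a$ give $\gamma(w_1)\ge v\Delta/16$. Each summand of $\gamma$ is 1-Lipschitz in the corresponding output. So $\gamma(w_k)\ge v\Delta/16$ implies $\gamma(w_{k+1})\ge v\Delta/32\ge n^{-a}$. Part 1 improves this to $\gamma(w_{k+1})\ge v\Delta/16$. By induction this holds for every iterate. Together with $\rho_B\le K+1/\mu$, it gives $\Gamma(w_k)\le CB^L$. ∎

## C Constructed Networks

In this appendix, $u^{(k)}$ is the $k$-th coordinate of $u$. Each hidden layer has one neuron that carries the constant 1.

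### C.1 Networks with Bounded Spectral Norms

**Proof of Proposition 5.1.** We have $|t|=(\sigma(t)+\sigma(-t))/(1-\alpha)$. So we may use the activation $|\cdot|$, at the cost of a constant factor in $\Pi$. Let $1/h$ be an integer.

*First hidden layer.* Use the neurons $\sqrt h\,|u^{(k)}-jh/2|$, for $k\le d$ and $0\le j\le2/h$. Their weight matrix has Frobenius norm at most $C$. Let $\Lambda$ be the symmetric tent function of height one supported on $[0,1]$. Second differences of these neurons give
$$p_{kj}(u)=h^{3/2}\Lambda(u^{(k)}/h-j+1),\qquad 1\le j\le1/h,$$
through a linear map of norm at most 4.

*Second hidden layer.* Index the neurons by all $N$ arrays of signs $(\epsilon_{kj},\epsilon'_{kj})$, and use
$$N^{-1/2}\Big|\sum_{k,j}(\epsilon_{kj}+\epsilon'_{kj})\,p_{kj}\Big|.$$
The map from $p$ to the pre-activations has norm $\sqrt2$.

For each cube $I=(j_1,\dots,j_d)$, take the inner product of this layer with $N^{-1/2}\prod_k\epsilon_{kj_k}\epsilon'_{kj_k}$. These vectors are orthonormal, so the inner products form a linear map of norm one.

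At any $u$, at most one $p_{kj}$ is nonzero for each $k$. So the inner product for $I$ vanishes outside $I$. On $I$, the identity $|b|=\frac2\pi\int_0^\infty(1-\cos bt)\,t^{-2}\,dt$ shows that it equals
$$(-1)^{d+1}\frac2\pi\int_0^\infty\prod_{k=1}^d\sin^2(p_{kj_k}t)\,\frac{dt}{t^2}=:(-1)^{d+1}h^{3/2}\psi_I(u).$$
By homogeneity, each $\psi_I$ is a copy of one fixed Lipschitz function $\psi$, rescaled from the unit cube to $I$. The function $\psi$ is positive inside the unit cube and zero elsewhere.

*Third hidden layer.* Given $b_I\in\{0,1\}$, index the neurons by all $N'$ sign vectors $(\epsilon_I)$, and use
$$N'^{-1/2}\Big|\sum_I\epsilon_Ib_Ih^{3/2}\psi_I\Big|.$$
The map to these pre-activations has norm at most one. The supports of the $\psi_I$ have disjoint interiors. So the unit readout vector with entries $N'^{-1/2}$ gives
$$R_b=h^{3/2}\sum_Ib_I\psi_I.$$

Any further layers pass on this nonnegative value. For $0<\kappa\le1$ we obtain a network computing $\frac12+\kappa R_b$ with $\Pi\le C$. By Lemma 3.3 we may assume $\rho(H_i)\le C$ for all $i$. For small $h$ we have $\gamma\ge1/4$.

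For part 2, compare $b\equiv1$ with $b\equiv0$. The functions differ by order $h^{3/2}$ in $L^2$, and their gradients differ by order $h^{1/2}$.

For part 1, take $1/h=\lfloor n^{1/(d+3)}\rfloor$ if $d\le3$, and $1/h=\lfloor n^{1/d}\rfloor$ otherwise. Put $Z_I=\sum_i\xi_i\psi_I(u_i)$, and set $b_I=1$ exactly when $Z_I>0$.

Each $Z_I$ has mean zero and variance of order $nh^d\ge1$. Its fourth moment is at most $C(nh^d)^2$. Hölder's inequality gives $\mathbb EZ_I^+\ge c\sqrt{nh^d}$, so $\sum_IZ_I^+$ has mean at least $c\sqrt n\,h^{-d/2}$.

Changing one sample changes this sum by at most $C$. By the Efron–Stein inequality its variance is at most $Cn$. The sum therefore exceeds half its mean with high probability, and then
$$f(w)-f_*\le C\kappa^2h^3-c\kappa\,h^{3/2}(nh^d)^{-1/2}.$$
Here $h^{3/2}(nh^d)^{-1/2}$ is of order $n^{-\beta}$, and $h^3\le Cn^{-\beta}$. A sufficiently small constant $\kappa$ completes the proof. ∎

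### C.2 Memorizing Networks

**Proof of Proposition 5.2.** Let $J_1,\dots,J_m$ be disjoint closed bounded intervals, possibly single points, and let $\nu\in[-2,2]^m$. Write $\nu=2\sum_kp_kb^k$, where $p$ is a probability vector and $b^k\in\{\pm1\}^m$.

Choose continuous piecewise linear functions $\psi_k$ of $u^{(1)}$ with $\psi_k=2b^k_j$ near $J_j$. Let $\psi_k=-2$ outside an arbitrarily small neighborhood of $\bigcup_jJ_j$.

The first hidden layer contains $\sigma(\pm\lambda(u^{(1)}-t))$ for every breakpoint $t$. We take $\lambda>0$ so small that $\|\phi_1\|\le2$. Each $\psi_k$ is a linear function of this layer. The second hidden layer contains $\sigma(\sqrt{p_k}(\psi_k\pm1))$. A readout of bounded norm gives
$$T=\frac2{1-\alpha}\Big(\sum_kp_k\big[\sigma(\psi_k+1)-\sigma(\psi_k-1)\big]-1-\alpha\Big).$$
Then $|T|\le2$, and $T=\nu_j$ when $u^{(1)}\in J_j$. Outside the small neighborhood, $T=-2$. Any further layers carry $T+3>0$, and the output subtracts 3.

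On each set $\{u^{(1)}\in J_j\}$ the activation pattern is constant, and the two neurons of each pair have the same slope. The large weights that define $\psi_k$ therefore cancel in $\delta_1=D_1W_2^T\delta_2$. All $\|\phi_l\|$ and $\|\delta_l\|$ are bounded there, so $\|\nabla_wF\|\le C$.

*Parts 1 and 2.* The first coordinates of the samples are almost surely distinct. Use them as the intervals. For part 1, take $\nu_i=y_i$. The residuals vanish, so $\rho(H_i)\le C$. The output is $-2$ on most of the cube, so $\|G_w-G_*\|_P\ge1$. For part 2, take $\nu_i=y_i/2$.

*Part 3.* Let $A(x)$ be the linear least-squares fit to the samples with $u^{(1)}\ge1/2$. It tends to $1/2$ in probability, uniformly on the cube. Use the interval $[1/2,1]$ with value zero, and the remaining sample coordinates with values $y_i-A(x_i)$. One extra neuron per layer, carrying $A+3$, lets the network compute $F=T+A$. Its gradients at the samples remain bounded.

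The residuals vanish when $u^{(1)}<1/2$. The other samples share one activation pattern, for which $\nabla_w^2F(x)$ is linear in $x$. The normal equations give $\sum_i\ell_i'x_i=0$. So the residual term of the full-batch Hessian is zero, and the spectral radius of that Hessian is at most $C$. By the law of large numbers, $f(w)\to3/16$ and $\gamma(w)\to1/4$.

*Part 4.* Let $\alpha=0$. Choose intervals $(s_i,t_i)$ with disjoint closures around the first coordinates of the samples. The first hidden layer contains $\lambda\sigma(s_i-u^{(1)})$ and $\lambda\sigma(u^{(1)}-t_i)$, with $\lambda$ small enough that $\|\phi_1\|\le2$. The second contains
$$\sigma\Big(1-M\big[\sigma(s_i-u^{(1)})+\sigma(u^{(1)}-t_i)\big]\Big),$$
with $M$ so large that this neuron is inactive at every sample other than $i$. Give it readout weight $y_i/2$, and add further layers as before.

At sample $i$, every large weight is attached to an inactive neuron. Hence all $\phi_l$, $\delta_l$ and $D_lW_lD_{l-1}$ have bounded norm. Equations (1) and (3), which remain valid for $\alpha=0$, give $\rho(H_i)\le C$. The outputs are $y_i/2$, so $f(w)=1/8$ and $\gamma(w)=1/2$. ∎
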